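# Kinetic-Optimal Discrete Paths without Symmetry: Closed Forms and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Kinetic energy is a standard criterion for designing discrete flow models, but its minimizers are known in few cases. Shaul et al. (2024) found optimal velocities under a symmetry assumption, and optimal probability paths for the single weight $w_t(x,z)=1/p_t(x)$. We drop the symmetry and study the weights $1/(c(x,z)+\theta p_t(x))$. This family contains theirs, the unweighted energy, and every fixed cost of jumping between tokens. When $c(x,z)$ depends only on the destination $x$, we give the optimal path, velocity and energy between any two distributions in closed form. When the target is a point mass, as it is for conditional paths, we do so for every matrix $c$ under which the target is reachable. In both cases the minimizer is unique, and the distributions may have zeros. We also determine exactly when mixture paths are optimal. Finally, we show that if both $c$ and the target are general, the optimal path need not be expressible by quadratures, even on four states.

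## 1 Introduction

A discrete Flow Matching model is specified by conditional probability paths and by Markov chains that generate them (Campbell et al., 2024; Gat et al., 2024). Shaul et al. (2024) proposed to choose both by minimizing a weighted kinetic energy. For the weight $w_t(x,z)=1/p_t(x)$ and positive paths, they proved that $\sqrt{p_t}$ should follow a great circle. For a point-mass target this gives a mixture path with an explicit scheduler.

That weight carries no information about the tokens. It cannot make distant pixel values expensive to reach or forbid a transition. Other weights were left to numerical optimization, and the symmetry assumption used there excludes even $w_t\equiv1$. For non-symmetric energies of this type, the only explicit distance formula we know of is for two states (Esposito et al., 2021).

We solve the problem for a family of non-symmetric weights, on any number of states. Our contributions are:

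1. For a prescribed path, we give the optimal velocity for every positive rank-one mobility. The earlier closed form is the symmetric case (Proposition 3.1).
2. For $w_t(x,z)=1/(\nu(x)+\theta p_t(x))$, we give the unique optimal path between arbitrary distributions. The great-circle theorem is the case $\nu=0$, $\theta=1$, and the unweighted energy is the case $\nu=1$, $\theta=0$ (Theorem 3.2).
3. For conditional paths, we replace $\nu(x)$ by an arbitrary matrix $c(x,z)$, which may be sparse and directed (Theorem 3.3).
4. We characterize the optimality of mixture paths, and prove that no formula by quadratures covers general $c$ and general targets together (Section 4).

## 2 Background: Discrete Flow Matching and kinetic energy

We work with one token taking values in $\mathcal T=\{1,\dots,K\}$, $K\ge2$. We write $\langle\mu,f\rangle=\sum_x\mu(x)f(x)$ and $[s]_+=\max\{s,0\}$.

**Probability paths and fluxes.** A probability path is an absolutely continuous curve $(p_t)_{t\in[0,1]}$ of probability mass functions (PMFs). A flux is a family of integrable functions $j_t(x,z)\ge0$, $x\ne z$, giving the rate at which mass moves from $z$ to $x$. A velocity $u_t$ has flux $j_t(x,z)=u_t(x,z)p_t(z)$. The divergence is $\mathrm{div}_x(j)=\sum_{z\ne x}(j(z,x)-j(x,z))$. A conditional path ends at a point mass $\delta_{x_1}$. It is a *mixture path* if $p_t=(1-\kappa_t)p_0+\kappa_t\delta_{x_1}$.

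**Kinetic optimality.** Given PMFs $p,q$, the problem of Shaul et al. (2024) is

$$
\begin{aligned}
\min_{p_t,j_t}\quad&E=\int_0^1e_t\,dt,\qquad e_t=\sum_{x\ne z}\frac{w_t(x,z)}{p_t(z)}j_t(x,z)^2&&\blacktriangleright\ \text{Energy}\\
\text{s.t.}\quad&\dot p_t=-\mathrm{div}(j_t),\quad j_t\ge0\quad\text{for a.e. }t&&\blacktriangleright\ \text{Dynamics}\\
&p_0=p,\quad p_1=q.&&\blacktriangleright\ \text{Endpoints}
\end{aligned}\tag{1}
$$

We call $p_t(z)/w_t(x,z)$ the *mobility*. A term with zero mobility costs $0$ if its flux is zero and $\infty$ otherwise. Fluxes that agree for almost every $t$ are identified. The problem is *symmetric* if the mobility is symmetric in $(x,z)$.

## 3 Kinetic optimal velocities and paths without symmetry

When optimizing the path, we take $\theta\in\mathbb R$ and

$$
w_t(x,z)=\frac1{c(x,z)+\theta p_t(x)},\qquad c(x,z)\ge0,\quad c(x,z)+\theta\ge0\quad(x\ne z).\tag{2}
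$$

Positive $\theta$ makes likely states cheaper to enter, and negative $\theta$ makes them more expensive. The mobility is symmetric for all $p_t$ only when $c=0$.

**Notation.** Let $\mathrm{sn}(s)$ be $\sin(\sqrt\theta s)/\sqrt\theta$ if $\theta>0$, $s$ if $\theta=0$, and $\sinh(\sqrt{-\theta}s)/\sqrt{-\theta}$ if $\theta<0$. Put $\mathrm{cs}=\mathrm{sn}'$ and $\mathrm{tn}=\mathrm{sn}/\mathrm{cs}$, so that $\mathrm{cs}^2+\theta\,\mathrm{sn}^2=1$. The number $\Omega$ is always positive, with $\sqrt\theta\,\Omega\le\pi/2$ when $\theta>0$. We set

$$\alpha_t=\mathrm{sn}(t\Omega)/\mathrm{sn}(\Omega).$$

**Elimination.** Without symmetry, the equations for the optimal flux depend on the unknown direction of flow along each edge. The following procedure finds these directions. Fix $\nu:\mathcal T\to[0,\infty)$ with $\nu(x)+\theta>0$ for all $x$. The input is a pair of vectors $(\sigma,v)$ such that either $\sigma>0$, or both are non-negative. For $k=K,\dots,1$:

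> 1) Among the $k$ remaining states, remove one that minimizes $v(x)/\sigma(x)$, and give it the label $k$. The ratio is $\infty$ whenever $\sigma(x)=0$. Ties are broken arbitrarily.
> 2) Record its current entries as $\bar\sigma(k),\bar v(k)$, and its ratio as $r(k)$.
> 3) If $k>1$, let $W_{k-1}$ be $\theta$ plus the sum of $\nu$ over the remaining states. For each remaining $x$, add $\nu(x)\bar\sigma(k)/W_{k-1}$ to $\sigma(x)$ and $\nu(x)\bar v(k)/W_{k-1}$ to $v(x)$.

This takes $O(K^2)$ operations. In the new labels, $W_k=\theta+\sum_{i\le k}\nu(i)>0$ for $k\ge1$. The recorded vectors are the images of the inputs under the triangular linear bijection $\mu\mapsto\bar\mu$ given by

$$
\bar\mu(k)=\mu(k)+\nu(k)\sum_{l>k}\frac{\bar\mu(l)}{W_{l-1}}.\tag{3}
$$

We also use the linear map

$$
(\Lambda\zeta)(k)=\sum_{i<k}\frac{\zeta(i+1)-\zeta(i)}{W_i}.\tag{4}
$$

### 3.1 Optimal velocity for a given path

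**Proposition 3.1 (Rank-one mobilities).** *Fix the path and a time $t$ at which it is differentiable. Suppose the mobility equals $\sigma(z)\nu(x)$ with $\sigma,\nu>0$. Run the elimination on $(\sigma,\dot p_t)$ with $\theta=0$, and let $f=\Lambda r$. Among non-negative fluxes with $-\mathrm{div}(j)=\dot p_t$, the unique minimizer of $e_t$ is*

$$j^\star(x,z)=\sigma(z)\nu(x)[f(x)-f(z)]_+.$$

The factors $\sigma,\nu$ may depend on $t$ and $p_t$ in any way. The closed-form velocities of Shaul et al. (2024) correspond to $\sigma=\nu$. The proof is in Appendix B.

### 3.2 Optimal paths between arbitrary distributions

Applied to the two endpoints, the same elimination solves the full problem.

**Theorem 3.2 (Destination weights).** *Let $c(x,z)=\nu(x)$, with $\nu\ge0$ and $\nu+\theta>0$. Let $p\ne q$ be any PMFs. Run the elimination on $(p,q)$, and define the vector $g$ by $\bar g=\sqrt{\bar p\,\bar q}$. Define $\Omega$ by*

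$$
\mathrm{cs}(\Omega)=\sum_xg(x)\quad(\theta\ne0),\qquad
\Omega^2=\sum_{k=2}^K\frac{\big(\sqrt{\bar p(k)}-\sqrt{\bar q(k)}\big)^2}{W_{k-1}}\quad(\theta=0).
$$

*Then problem (1) has minimum $4\Omega^2$ and a unique minimizer. Its path is*

$$
\boxed{\,p_t^\star=\alpha_{1-t}^2\,p+2\alpha_{1-t}\alpha_t\,g+\alpha_t^2\,q.\,}\tag{5}
$$

*Its velocity is $u_t^\star(x,z)=2\big(\nu(x)+\theta p_t^\star(x)\big)[f_t(x)-f_t(z)]_+$, where $f_t=\Lambda(\partial_t\log b_t)$ and*

$$
b_t(k)=\begin{cases}\alpha_{1-t}+\sqrt{r(k)}\,\alpha_t,&r(k)<\infty,\\ \alpha_t,&r(k)=\infty.\end{cases}
$$

The proof is in Appendices A and B. For $\nu=0$ and $\theta=1$, the map (3) is the identity and $g=\sqrt{pq}$. Then (5) is the great circle of Shaul et al. (2024). For $\theta=0$, the vector $g$ is a PMF and the optimal path is the parabola

$$p_t^\star=(1-t)^2p+2t(1-t)g+t^2q.$$

### 3.3 Optimal conditional paths for arbitrary jump costs

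Now let $q=\delta_{x_1}$ and let $c$ be any matrix allowed in (2). Put $\tilde c(x,z)=c(x,z)+\theta\delta_{x_1}(x)$. We assume that $x_1$ can be reached from every state along edges $z\to x$ with $\tilde c(x,z)>0$. This is automatic when $\theta>0$.

**The potential.** The solution is governed by a function $\phi$ with $\phi(x_1)=0$ and

$$
\phi(z)=\sum_{x\ne z}\tilde c(x,z)[\phi(z)-\phi(x)]_+^2,\qquad\phi(z)>0\qquad(z\ne x_1).\tag{6}
$$

It is computed exactly in $O(K^2)$ arithmetic operations and square roots. Start from $A=\{x_1\}$. For $z\notin A$, maintain the sums $C_n=\sum_{x\in A}\tilde c(x,z)\phi(x)^n$ for $n=0,1,2$, with $0^0=1$. Set

$$
y_A(z)=\frac{2C_1+1+\sqrt{(2C_1+1)^2-4C_0C_2}}{2C_0},\tag{7}
$$

or $y_A(z)=\infty$ if $C_0=0$. Choose $z$ minimizing $y_A(z)$, assign $\phi(z)=y_A(z)$, add $z$ to $A$, and repeat.

Let $Q$ be the matrix with off-diagonal entries $Q(x,z)=c(x,z)[\phi(z)-\phi(x)]_+$ and zero column sums. Let $G=Q-\theta\,\mathrm{diag}(\phi)$. Neither $\phi$ nor $G$ depends on the source $p$.

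**Theorem 3.3 (Conditional paths).** *Let $p\ne\delta_{x_1}$ be any PMF, and define $\Omega$ by $\mathrm{sn}^2(\Omega)=\langle p,\phi\rangle$. Then problem (1) has minimum $4\Omega^2$ and a unique minimizer. If $\theta\langle p,\phi\rangle<1$, its path is*

$$
\boxed{\,p_t^\star=\frac{e^{\beta_tG}p}{\langle e^{\beta_tG}p,\mathbf 1\rangle},\qquad\beta_t=2\log\frac{\mathrm{tn}(\Omega)}{\mathrm{tn}((1-t)\Omega)}\qquad(t<1).\,}\tag{8}
$$

*In the only other case, $\theta\langle p,\phi\rangle=1$, it is $p_t^\star=\cos^2(\frac{\pi t}2)\,p+\sin^2(\frac{\pi t}2)\,\delta_{x_1}$. In both cases the velocity is*

$$
u_t^\star(x,z)=2\gamma_t\big(c(x,z)+\theta p_t^\star(x)\big)[\phi(z)-\phi(x)]_+,\qquad
\gamma_t=\frac{\Omega}{\mathrm{sn}((1-t)\Omega)\,\mathrm{cs}((1-t)\Omega)}.
$$

The proof is in Appendix C. In particular, for a fixed weight $w(x,z)\in(0,\infty]$, that is, for $\theta=0$,

$$
E^\star=4\langle p,\phi\rangle,\qquad p_t^\star=(1-t)^{-2Q}p,\qquad u_t^\star(x,z)=\frac{2\,[\phi(z)-\phi(x)]_+}{(1-t)\,w(x,z)}.\tag{9}
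$$

## 4 Limits of the closed forms

**Mixture paths.** Theorem 3.3 shows how far the kinetic justification of mixture paths extends.

**Proposition 4.1.**

*(a) The path in Theorem 3.3 is a mixture path if and only if $Q(x,z)=0$ whenever $p(z)>0$ and $x\notin\{z,x_1\}$. Its scheduler is then $\kappa_t=1-\alpha_{1-t}^2$.*

*(b) Suppose $c(x,z)>0$ and $c(x,z)+\theta>0$ for all $x\ne z$. The following are equivalent:*

1. *$c(x,z)$ depends only on $x$.*
2. *For all $p\ne q$, some optimal path has the form (5) for some vector $g$, where $4\Omega^2$ is the minimum energy.*
3. *Every optimal conditional path is a mixture path.*

Among these positive matrices, Theorem 3.2 therefore covers exactly those for which its formula can hold.

**General weights and targets.** A function is *Liouvillian* if it is obtained from $\mathbb C(t)$ by finitely many algebraic operations, integrations and exponentiations. The paths (5) and (8) are Liouvillian. This fails for general $c$ and $q$.

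**Proposition 4.2.** *Let $K=4$ and $\theta=0$. Let $c$ be the symmetric matrix with $c(1,2)=c(1,3)=1$, $c(2,4)=c(3,4)=2$ and $c(1,4)=c(2,3)=0$. For uniform $p$, there is a target $q$ such that (1) has a unique minimizer and $t\mapsto p_t^\star(4)$ is not Liouvillian.*

Both propositions are proved in Appendix D.

## 5 Related Work

**Kinetic optimality in discrete flows.** Problem (1), fluxes of the form $\text{mobility}\times[f(x)-f(z)]_+$, and the case $c=0$ are in Shaul et al. (2024), the closest work. Zhang and Syed (2025) and Chen et al. (2025) optimize schedules for masked paths. Yang et al. (2026) find the optimal scheduler along any prescribed curve for the Fisher–Rao energy. In those works the curve is fixed, whereas here it is optimized. Guo et al. (2026) minimize a different quantity, the expected number of jumps between prescribed marginals.

**Dynamic transport on graphs.** For $\theta=0$, (1) is an upwind transport problem of the kind studied by Chen, Georgiou and Tannenbaum (2018) and Esposito et al. (2021), building on Maas (2011). Esposito et al. compute its value on two points. Theorem 3.2 gives the value and the geodesics on every finite complete graph with equal edge weights and any positive base measure. For $\theta>0$, the dual energy (12) below is a transport term plus a variance. The same structure underlies the spherical Hellinger–Kantorovich geometry of Laschos and Mielke (2019).

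**Control and eikonal equations.** Certifying optimality by a Hamilton–Jacobi equation is classical; see Guéant and Manziuk (2019) for graphs, and Guéant (2020) for closed forms with entropic costs. The procedure (7) is an instance of fast marching (Tsitsiklis, 1995; Sethian, 1996). Equation (6) is a variant of the graph eikonal equations studied by Calder and Ettehad (2022), with the unknown itself as the source term.

## 6 Examples

**Unweighted energy.** For $w\equiv1$ we have $\phi=1$ off $x_1$. The optimal conditional path is the mixture with $\kappa_t=1-(1-t)^2$ for every source, and its energy is $4(1-p(x_1))$.

For other targets, optimal paths can use intermediate states. Take $p=(0,0,1)$ and $q=(\frac78,\frac18,0)$. Elimination gives $\bar p=(1,\frac12,1)$ and $\bar q=(1,\frac18,0)$, so $g=(\frac34,\frac14,0)$ and $E^\star=\frac52$. The mass of state 2 rises to $\frac16$ at $t=\frac23$ and then falls to $\frac18$.

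**Ordered tokens.** Let $\theta=0$ and $c(x,z)=\mathbf 1_{|x-z|=1}$. Then $\phi(z)=\ell_n^2$ for $n=|z-x_1|$, where $\ell_0=0$ and $\ell_n=\frac12\big(1+\sqrt{1+4\ell_{n-1}^2}\big)$. By (9), the token steps towards $x_1$ at rate $2\ell_n/(1-t)$. Since $\ell_n-\ell_{n-1}\to\frac12$, this rate is asymptotic to $|z-x_1|/(1-t)$, the speed of straight-line continuous Flow Matching.

## 7 Conclusion

The great-circle solution of the kinetic problem belongs to a solvable family of non-symmetric energies. Destination weights admit closed forms for all endpoints, and general jump costs admit closed forms for conditional paths. Proposition 4.2 rules out a common extension by quadratures. We have not optimized paths for weights outside (2), and we have not tested the effect of the new paths on trained models.

## A A certificate of global optimality

For a mobility $\rho\ge0$ and a function $f$, define

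$$J[f](x,z)=\rho(x,z)[f(x)-f(z)]_+,\qquad D(f)=\sum_{x\ne z}\rho(x,z)[f(x)-f(z)]_+^2.$$

Let $j\ge0$ have finite cost $e=\sum j^2/\rho$, and let $v=-\mathrm{div}(j)$. Then

$$\langle v,f\rangle=\sum_{x\ne z}j(x,z)(f(x)-f(z))\le\sum_{x\ne z}j(x,z)[f(x)-f(z)]_+.$$

Cauchy–Schwarz and expansion of the square give, respectively,

$$
\langle v,f\rangle\le\sqrt{e\,D(f)},\qquad\sum_{\rho>0}\frac{(j-J[f])^2}{\rho}\le e-2\langle v,f\rangle+D(f).\tag{10}
$$

For $j=J[f]$ we have $e=\langle v,f\rangle=D(f)$.

For a PMF $\mu$, write $J_\mu,D_\mu$ when $\rho(x,z)=\mu(z)(c(x,z)+\theta\mu(x))$. This mobility is non-negative by (2). Put $\Gamma f(z)=\sum_{x\ne z}c(x,z)[f(x)-f(z)]_+^2$. Symmetrizing the terms that contain $\theta$ gives

$$
\langle-\mathrm{div}J_\mu[f],h\rangle=\sum_{x\ne z}\mu(z)c(x,z)[f(x)-f(z)]_+(h(x)-h(z))+\theta\,\mathrm{Cov}_\mu(f,h),\tag{11}
$$

$$
D_\mu(f)=\langle\mu,\Gamma f\rangle+\theta\,\mathrm{Var}_\mu(f).\tag{12}
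$$

The next statement does not require (1) to be convex.

**Proposition A.1 (Certificate).** *Let $\psi:(0,1)\to\mathbb R^{\mathcal T}$ be a $C^1$ solution of*

$$
\dot\psi_t+\Gamma\psi_t+\theta\psi_t^2+\Omega^2=0.\tag{13}
$$

*Let $p^\star_t$ be a continuous curve of PMFs from $p$ to $q$. Suppose that on $(0,1)$ it is $C^1$, with $\langle p_t^\star,\psi_t\rangle=0$ and $\dot p_t^\star=-\mathrm{div}J_{p_t^\star}[2\psi_t]$. Then this path and flux minimize (1), with energy $4\Omega^2$. Every minimizer satisfies*

$$
\langle p_t,\psi_t\rangle=0\ \text{ on }(0,1),\qquad j_t=J_{p_t}[2\psi_t]\ \text{ a.e.}\tag{14}
$$

*Proof.* Put $N(\mu,s)=\langle\mu,\psi_s\rangle$. For a PMF $\mu$, (12) and (13) give

$$
\partial_sN=-\Omega^2-D_\mu(\psi_s)-\theta N^2.\tag{15}
$$

Differentiating $N(p_t^\star,t)=0$ gives $2D-\Omega^2-D=0$, where $D=D_{p_t^\star}(\psi_t)$. So the candidate has $e_t=4D=4\Omega^2$. Its flux is bounded because $j^2\le\rho e_t$. It is therefore feasible.

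By (15), $\partial_sN<0$ at every zero of $N(\mu,\cdot)$. Hence there is at most one zero, with $N>0$ before it and $N<0$ after it. Let $s(\mu)$ be this zero. If there is none, set $s(\mu)=0$ when $N<0$ throughout, and $s(\mu)=1$ when $N>0$ throughout.

For $s\in(0,1)$, the difference $s(\mu)-s$ has the sign of $N(\mu,s)$. Thus $s(\cdot)$ is continuous on the closed simplex. By the implicit function theorem it is $C^1$ where $0<s(\mu)<1$. Since $s(p_t^\star)=t$, continuity gives $s(p)=0$ and $s(q)=1$.

Take a feasible pair with $E<\infty$, and let $s_t=s(p_t)$. Let $t_1$ be the first time with $s_t=1$, and $t_0$ the last earlier time with $s_t=0$. On $(t_0,t_1)$ the function $s_t$ is locally absolutely continuous. With $D=D_{p_t}(\psi_{s_t})$, (10) and (15) give

$$
\dot s_t=\frac{\langle\dot p_t,\psi_{s_t}\rangle}{\Omega^2+D}\le\frac{\sqrt{e_tD}}{\Omega^2+D}\le\frac{\sqrt{e_t}}{2\Omega}\quad\text{a.e.}\tag{16}
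$$

Therefore $2\Omega\le\int_{t_0}^{t_1}\sqrt{e_t}\,dt\le\sqrt{(t_1-t_0)E}$, and $E\ge4\Omega^2$.

If $E=4\Omega^2$, then $t_0=0$, $t_1=1$ and $e_t=4\Omega^2$ a.e. Now (16) gives $\dot s_t\le1$, so $s_t=t$ and (16) holds with equality. This forces $D=\Omega^2$ and $\langle\dot p_t,\psi_t\rangle=2\Omega^2$. For $f=2\psi_t$, the right side of the second inequality in (10) is then zero. This proves (14). ∎

## B Destination weights

For any vector $\mu$ and $k\ge2$, put $m_\mu(k)=\bar\mu(k)/W_{k-1}$.

**Proposition B.1 (Elimination identities).** *The ratios satisfy $r(1)\ge\dots\ge r(K)$. For any $\mu$, and any $\zeta$ with $\zeta(1)=0$,*

$$
\sum_x\mu(x)=\bar\mu(1)+\theta\sum_{k\ge2}m_\mu(k),\qquad\langle\mu,\Lambda\zeta\rangle=\sum_{k\ge2}m_\mu(k)\zeta(k).\tag{17}
$$

*If $d$ is non-increasing with $d(1)=0$, then $f=\Lambda d$ and $h=\Lambda\zeta$ satisfy*

$$
\sum_x\nu(x)[f(x)-f(k)]_+(h(x)-h(k))+\theta f(k)h(k)=\Lambda(d\zeta)(k).\tag{18}
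$$

*Proof.* Suppose $r(k)<\infty$. Just before $k$ is removed, the current vector $v-r(k)\sigma$ is non-negative and vanishes at $k$. The update therefore leaves its other entries unchanged, and $r(k-1)\ge r(k)$. If $r(k)=\infty$, the current $\sigma$ is zero and stays zero, so $r(k-1)=\infty$.

Let $S_k=\sum_{l>k}m_\mu(l)$. By (3), $\mu(k)=W_{k-1}S_{k-1}-W_kS_k$ for $k\ge2$. Hence $\sum_{l>k}\mu(l)=W_kS_k$. Taking $k=1$ and adding $\mu(1)=\bar\mu(1)-\nu(1)S_1$ gives the first identity in (17). By (4), $\langle\mu,\Lambda\zeta\rangle=\sum_{i<K}(\zeta(i+1)-\zeta(i))S_i$, which gives the second.

Let $\tilde\nu=\nu+\theta\delta_1$, so that $\sum_{x\le k}\tilde\nu(x)=W_k$. Write $\Delta\zeta=\zeta(k+1)-\zeta(k)$. Passing from $k$ to $k+1$ adds $\Delta\zeta/W_k$ to each difference $h(k)-h(x)$ with $x\le k$. By induction,

$$\sum_{x\le k}\tilde\nu(x)(h(k)-h(x))=\zeta(k),$$

and the same holds for $(f,d)$. Consequently the sum $\sum_{x\le k}\tilde\nu(x)(f(k)-f(x))(h(k)-h(x))$ has increment

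$$\frac{\zeta(k)\Delta d+d(k)\Delta\zeta+\Delta d\,\Delta\zeta}{W_k}=\frac{\Delta(d\zeta)}{W_k}.$$

So this sum equals $\Lambda(d\zeta)(k)$. It also equals the left side of (18), because $f$ is non-increasing and $f(1)=h(1)=0$. ∎

By (3) and (17), a vector $\mu$ is determined by its sum together with $m_\mu$.

**Proof of Proposition 3.1.** Since $\theta=0$ and $\dot p_t$ sums to zero, (17) gives $r(1)=0$. Let $v^\star=-\mathrm{div}(j^\star)$. For $\zeta(1)=0$, (17) and (18) give

$$\langle v^\star,\Lambda\zeta\rangle=\langle\sigma,\Lambda(r\zeta)\rangle=\sum_{k\ge2}m_\sigma(k)r(k)\zeta(k)=\sum_{k\ge2}m_{\dot p_t}(k)\zeta(k).$$

Thus $m_{v^\star}=m_{\dot p_t}$. Both vectors sum to zero, so $v^\star=\dot p_t$. For any flux $j\ge0$ with the same divergence, (10) now reads $\sum(j-j^\star)^2/\rho\le e(j)-e(j^\star)$. ∎

**Proof of Theorem 3.2.**

*Step 1: $\Omega$ is well defined.* Put $a_0=\sqrt{m_p}$ and $a_1=\sqrt{m_q}$. These are distinct non-negative vectors in $\mathbb R^{K-1}$. By (17),

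$$\sum_xg(x)=\sqrt{(1-\theta|a_0|^2)(1-\theta|a_1|^2)}+\theta\,a_0\cdot a_1.$$

For $\theta>0$ this is the inner product of two distinct non-negative unit vectors, so it lies in $[0,1)$. For $\theta<0$ it exceeds $1$, by strict Cauchy–Schwarz for the vectors $(1,\sqrt{-\theta}\,a_i)$. For $\theta=0$ it equals $1=\mathrm{cs}(\Omega)$, and $\Omega=|a_0-a_1|>0$.

*Step 2: $p_t^\star$ is a PMF.* Since $p,q\ge0$, Cauchy–Schwarz and (3) give

$$\nu(k)\sum_{l>k}\sqrt{m_p(l)m_q(l)}\le\sqrt{(\bar p(k)-p(k))(\bar q(k)-q(k))}\le\bar g(k).$$

So $g\ge0$ by (3), and $p_t^\star\ge0$. The addition formula for $\mathrm{sn}$ gives $\alpha_{1-t}^2+2\alpha_{1-t}\alpha_t\,\mathrm{cs}(\Omega)+\alpha_t^2=1$, so the total mass is one.

*Step 3: the continuity equation.* For $0<t<1$ let $\xi_t=\partial_t\log b_t$. Each entry of $\bar p_t^\star=(\alpha_{1-t}\sqrt{\bar p}+\alpha_t\sqrt{\bar q})^2$ is a constant multiple of $b_t(k)^2$. Hence $\partial_t\bar p_t^\star=2\xi_t\bar p_t^\star$.

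The number $\xi_t(k)$ is a weighted average of $\partial_t\log\alpha_{1-t}<0$ and $\partial_t\log\alpha_t>0$. The weight of the second increases with $r(k)\in[0,\infty]$. By Proposition B.1, $\xi_t$ is non-increasing in $k$. Define

$$d_t=\xi_t-\xi_t(1),\qquad f_t=\Lambda d_t=\Lambda\xi_t,\qquad\eta_t=-\langle p_t^\star,f_t\rangle,\qquad\psi_t=f_t+\eta_t.$$

Then $\langle p_t^\star,\psi_t\rangle=0$. Differentiating the first identity in (17) along $p_t^\star$ gives

$$0=\xi_t(1)\bar p_t^\star(1)+\theta\sum_{k\ge2}m_{p_t^\star}(k)\xi_t(k)=\xi_t(1)+\theta\sum_{k\ge2}m_{p_t^\star}(k)d_t(k).$$

By the second identity in (17), this says $\xi_t(1)=\theta\eta_t$.

Let $\mu$ be any PMF with $\langle\mu,\psi_t\rangle=0$, and let $v=-\mathrm{div}J_\mu[2\psi_t]$. Then $-\theta\langle\mu,f_t\rangle=\xi_t(1)$. For $\zeta(1)=0$, equations (11), (18) and (17) give

$$\tfrac12\langle v,\Lambda\zeta\rangle=\langle\mu,\Lambda(d_t\zeta)\rangle-\theta\langle\mu,f_t\rangle\langle\mu,\Lambda\zeta\rangle=\sum_{k\ge2}m_\mu(k)\xi_t(k)\zeta(k).$$

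Therefore

$$
m_v(k)=2\xi_t(k)\,m_\mu(k)\qquad(k\ge2).\tag{19}
$$

For $\mu=p_t^\star$, the vectors $v$ and $\dot p_t^\star$ have the same $m$ and both sum to zero. So they are equal.

*Step 4: equation (13).* From $\ddot b_t=-\theta\Omega^2b_t$ we get $\dot\xi_t=-\theta\Omega^2-\xi_t^2$. Hence $\dot d_t=-d_t^2-2\theta\eta_td_t$. Applying $\Lambda$, and using (18) with $\zeta=d_t$, gives $\dot f_t=-\Gamma f_t-\theta f_t^2-2\theta\eta_tf_t$. Thus

$$\dot\psi_t+\Gamma\psi_t+\theta\psi_t^2=\dot\eta_t+\theta\eta_t^2.$$

If $\theta\ne0$, the right side is $(\dot\xi_t(1)+\xi_t(1)^2)/\theta=-\Omega^2$. If $\theta=0$, then $\xi_t(1)=0$ and

$$\eta_t=-\sum_{k\ge2}m_{p_t^\star}(k)\xi_t(k)=-\tfrac12\partial_t|(1-t)a_0+ta_1|^2,$$

so $\dot\eta_t=-\Omega^2$. In both cases Proposition A.1 applies and gives optimality.

*Step 5: uniqueness.* By (14) and (19), any minimizer satisfies $\partial_tm_{p_t}(k)=2\xi_t(k)m_{p_t}(k)$ a.e. So $m_{p_t}(k)$ is a constant multiple of $b_t(k)^2$ on $(0,1)$, and by continuity on $[0,1]$. Either $b_0(k)=1$ or $b_1(k)=1$, so the endpoints fix the constant. Hence $p_t=p_t^\star$, and (14) fixes the flux. ∎

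## C Conditional paths

**Proposition C.1.** *The procedure (7) produces a solution of (6).*

*Proof.* For $z\notin A$ and $y>0$, let $F_{A,z}(y)=y^{-1}\sum_{x\in A}\tilde c(x,z)[y-\phi(x)]_+^2$. If $C_0>0$, this function is continuous and non-decreasing, with limits $0$ and $\infty$. It is strictly increasing where positive, so $F_{A,z}=1$ has exactly one root.

First run the procedure with this root in place of (7). By reachability, the smallest root $y^*$ is finite at every stage. Adding a state with value $y^*$ changes no $F_{A,z}$ on $(0,y^*]$, so all new roots are at least $y^*$. Values are thus assigned in non-decreasing order. Later states contribute nothing to the equation of an earlier state, and (6) holds.

Finally, each root is at least $\max_A\phi$. For $y$ at or above the root,

$$y(F_{A,z}(y)-1)=C_0y^2-(2C_1+1)y+C_2.$$

This quadratic vanishes at the root and is positive beyond it. The root is therefore its larger zero, which is (7). ∎

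**Proof of Theorem 3.3.** Equation (6) says that, on all of $\mathcal T$,

$$
\Gamma(-\phi)+\theta\phi^2=\phi.\tag{20}
$$

In particular $\theta\phi\le1$, so $\Omega$ is well defined. From (20) and the definition of $G$,

$$
\phi^\top G=-\phi^\top,\qquad\mathbf 1^\top G=-\theta\phi^\top,\qquad G\delta_{x_1}=0.\tag{21}
$$

*The certificate.* Put $M_t=\mathrm{sn}^2((1-t)\Omega)$ and $\psi_t=\gamma_t(M_t-\phi)$. On $(0,1)$,

$$\dot M_t=-2\gamma_tM_t(1-\theta M_t),\qquad\dot\gamma_t=\gamma_t^2(1-2\theta M_t),\qquad\gamma_t^2M_t(1-\theta M_t)=\Omega^2.$$

Together with (20), these give

$$\dot\psi_t=-\gamma_t^2\big((1-2\theta M_t)\phi+M_t\big),\qquad\Gamma\psi_t+\theta\psi_t^2=\gamma_t^2\big((1-2\theta M_t)\phi+\theta M_t^2\big).$$

Their sum is $-\Omega^2$, which is (13). By (11), $-\mathrm{div}J_\mu[-\phi]=G\mu+\theta\langle\mu,\phi\rangle\mu$. The conditions that Proposition A.1 places on a path therefore become

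$$
\langle p_t,\phi\rangle=M_t,\qquad\dot p_t=2\gamma_t(G+\theta M_tI)p_t.\tag{22}
$$

For a curve of PMFs, the first condition implies $p_t\to\delta_{x_1}$ as $t\to1$. It remains to show that the stated path is the unique such solution of (22) starting at $p$.

*Case $\theta M_0<1$.* Here $\gamma_t$ is continuous on $[0,1)$, so the linear equation in (22) has a unique solution. Also $\beta_0=0$ and $\dot\beta_t=2\gamma_t$. The off-diagonal entries of $G$ are non-negative, so $e^{\beta_tG}p\ge0$. By (21),

$$\langle e^{\beta_tG}p,\phi\rangle=e^{-\beta_t}M_0=\mathrm{cs}^2(\Omega)\,\mathrm{tn}^2((1-t)\Omega),$$

$$\langle e^{\beta_tG}p,\mathbf 1\rangle=1-\theta M_0+\theta e^{-\beta_t}M_0=\frac{\mathrm{cs}^2(\Omega)}{\mathrm{cs}^2((1-t)\Omega)}.$$

The quotient of these two quantities is $M_t$, so (8) satisfies the first condition in (22). Differentiating (8) and using (21) gives the second.

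*Case $\theta M_0=1$.* Now $\theta M_t=\cos^2(\pi t/2)$, and $p$ is supported on $Z=\{z:\theta\phi(z)=1\}$. For $z\in Z$, column $z$ of $Q$ vanishes by (20). Row $z$ also vanishes, since $\phi(z)$ is maximal. Hence $Gp=-p$, and substitution shows that $\theta M_tp+(1-\theta M_t)\delta_{x_1}$ solves (22).

Conversely, any solution has $\dot p_t(z)=(\dot M_t/M_t)p_t(z)$ for $z\in Z$. So $p_t(z)=\theta M_tp(z)$ on $Z$. These states already contribute $M_t$ to $\langle p_t,\phi\rangle$, so all remaining mass lies at $x_1$. ∎

## D Limits of the closed forms

**Proof of Proposition 4.1.** (a) Assume the stated condition, and let $z\ne x_1$ have $p(z)>0$. Then (6) gives $\tilde c(x_1,z)\phi(z)=1$, so $G\delta_z\in-\delta_z+\mathbb R\delta_{x_1}$. The span of $p$ and $\delta_{x_1}$ is thus invariant under $G$, and the path is a mixture. The identity $\langle p_t^\star,\phi\rangle=M_t$ gives $1-\kappa_t=M_t/M_0=\alpha_{1-t}^2$.

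Conversely, $\langle p_t^\star,\phi^2\rangle/M_t$ is constant along a mixture path. By (22), its derivative is $2\gamma_t\langle(G+I)p_t^\star,\phi^2\rangle/M_t$. Since $\phi^\top(G+I)=0$,

$$\sum_x\phi(x)^2(G+I)(x,z)=-\sum_{x\ne z}c(x,z)\,\phi(x)\,[\phi(z)-\phi(x)]_+^2.$$

Every term on the right has the same sign, and $p_t^\star\ge\alpha_{1-t}^2p$. So each term vanishes when $p(z)>0$, which is the stated condition.

(b) Theorem 3.2 gives 1 ⇒ 2. For 2 ⇒ 3, take $q=\delta_{x_1}$ and $z\ne x_1$. Then $0\le p_t^\star(z)\le M_t/\phi(z)=O(\alpha_{1-t}^2)$ as $t\to1$. This forces $g(z)=0$ in (5), so the path is a mixture.

For 3 ⇒ 1, fix $x_1$ and take $p$ of full support. Since $c>0$, part (a) shows that $\phi$ is constant off $x_1$. By (6), $c(x_1,z)+\theta=1/\phi(z)$, which does not depend on $z$. ∎

We use the following consequence of the classification of Kimura (1969). *Consider a second-order Fuchsian equation on the Riemann sphere with three singular points and exponent differences $\lambda_1,\lambda_2,\lambda_3$. If all its solutions are Liouvillian, then either some sum $\pm\lambda_1\pm\lambda_2\pm\lambda_3$ is an odd integer, or at least two of the $\lambda_i$ are rational.*

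**Proof of Proposition 4.2.** Define $y=(y_1,\dots,y_4)$, as a function of $t$, by

$$y_1=0,\quad y_2=\frac1{10-t},\quad y_3=\frac1{11-t},\quad\dot y_4=2(y_4-y_2)^2+2(y_4-y_3)^2,\quad y_4(0)=\frac18.$$

While $y_4$ exists and $t\le1$, we have $y_4\ge\frac18>y_2>y_3>0$. So $\dot y_4\le4y_4^2$ and $y_4\le1/(8-4t)$. Hence $y$ is smooth on $[0,1]$, and it satisfies $\dot y=\Gamma(-y)$.

Since $\theta=0$, the equation $\dot p_t=-\mathrm{div}J_{p_t}[-2y]$ is the forward equation of a Markov chain with continuous rates. Let $p_t^\star$ be its solution from $p$, and set $q=p_1^\star$. For any feasible pair of finite energy, (10) with $f=-2y$ gives

$$e_t\ge-4\langle\dot p_t,y\rangle-4\langle p_t,\Gamma(-y)\rangle=-4\,\partial_t\langle p_t,y\rangle.$$

Equality holds exactly when $j_t=J_{p_t}[-2y]$. The integral of the right side depends only on the endpoints, so $p_t^\star$ is the unique minimizer.

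Let $V=2y_4-y_2-y_3$ and $a=\sqrt{p_t^\star(4)}>0$. State 4 has no inflow and has exit rate $4V$, so $\dot a=-2Va$. Also

$$\dot V=2V^2+2(y_2-y_3)^2-y_2^2-y_3^2.$$

Therefore

$$
\ddot a=(4V^2-2\dot V)a=\left(-\frac2{(t-10)^2}-\frac2{(t-11)^2}+\frac8{(t-10)(t-11)}\right)a.
$$

This equation is Fuchsian, with singular points $10$, $11$ and $\infty$. Its exponent differences are $\sqrt{-7}$, $\sqrt{-7}$ and $\sqrt{17}$. None is rational, and every signed sum has real part $\pm\sqrt{17}$. By Kimura's theorem, some solution is not Liouvillian.

If $p_t^\star(4)$ were Liouvillian, so would be $a$ and $a\int a^{-2}\,dt$. These two functions span the solution space, which is a contradiction. ∎
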